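# Sharp Limits for Detecting Topological Changes in Dynamic Community Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a vertex joins a network made of two communities, one would like to know whether it has created a bridge between them. Wills and Meyer showed that a resistance distance detects this event in the stochastic blockmodel when $\log n/n\ll p\lesssim n^{-1/2}$ and $n^{-2}\ll q\ll p/n$. They left the threshold of the test undetermined, and suggested that their hypotheses are optimal.

We show that a test based on effective resistances and degrees succeeds for every $q\le p$ when $p\gg\log n/n$. If $q/p$ stays bounded away from one, the resistances also count the new bridges. For the original distance we find the Gaussian null law, an explicit threshold and the power, whose transition lies at $q\asymp(p/n)^{3/4}$.

Finally, assuming only that $np\to\infty$, we determine the largest asymptotic power of any test against a single bridge. We attain it in polynomial time without knowing $p$ or $q$.

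## 1 Introduction

Most changes in a growing network are routine, but a few alter its large-scale organization. A natural way to separate the two kinds is to monitor a distance between consecutive snapshots. Monnig and Meyer [2] built such a distance from the effective resistance.

Wills and Meyer [1] analyzed a renormalized version $D_n$ of this distance on a growing two-community blockmodel, with edge probability $p$ within the communities and $q$ between them. They test whether vertex $n+1$ brings a cross-community edge. Their statistic is $Z_n=16m_n^2n^{-4}(D_n-n)$, where $m_n$ is the number of edges. Their main theorem gives asymptotic level $\varepsilon$ and power one when
$$p=\omega(\log n/n),\qquad p=O(n^{-1/2}),\qquad q=\omega(n^{-2}),\qquad q=o(p/n).\tag{1}$$
They ask for an analytical threshold, and infer from simulations that (1) is probably optimal. We know of no later improvement of this theorem.

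Resistances and hitting times in a single random graph are studied in [3–6]. Those estimates do not address the much smaller effect of one new vertex. Changes in the partition or the parameters of a blockmodel are treated in [7, 8].

One can also solve the problem of [1] by estimating the communities first. Let $\mu$ be the signal-to-noise ratio defined in (2) below, and consider the hardest regime, $q\sim p$. Exact recovery requires $\mu^2\ge(8-o(1))\log n$ [9, 10]. The best error rate per vertex is $e^{-(1+o(1))\mu^2/8}$ [11, 12], which suffices to classify all neighbors of the new vertex above $\mu^2\approx8\log(np)$. The closest testing result is due to Shen and Lu [13], who test whether given vertices share a community. Their guarantee needs a signal that is polynomial in $n$.

We make three contributions. First, a resistance test removes the last three conditions of (1). Second, we calibrate $D_n$ itself and locate its transition. Third, we show that $np\to\infty$ suffices for the problem of [1], and that a single new edge becomes detectable exactly at $\mu^2\approx2\log(np)$. We also obtain the power throughout the critical window.

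Sections 2–4 set up the notation, the statistics and the model. Section 5 states the results and Section 6 discusses them. The proofs, which use no result of [1], are in the Appendix.

## 2 Preliminaries and Notation

Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. For a possibly random $Y\ge0$, we write $X=O_P(Y)$ if $\lim_{t\to\infty}\limsup_n\mathbb P(|X|>tY)=0$. We write $X=o_P(Y)$ if $\mathbb P(|X|>tY)\to0$ for every $t>0$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\Phi$ is the standard normal distribution function, and $J=I-\mathbf 1\mathbf 1^T/n$.

### 2.1 Effective Resistance

In a graph with Laplacian $L$, the effective resistance is
$$\widehat R_{uv}=\sup_f\{2(f_u-f_v)-f^TLf\}\in[0,\infty].$$
If the graph is connected, then $\widehat R_{uv}=(e_u-e_v)^TL^\dagger(e_u-e_v)$, and hence $J\widehat RJ=-2L^\dagger$.

## 3 Resistance Metrics

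Let $G_{n+1}$ be obtained from a graph $G_n$ on $[n]$ by joining a new vertex $x=n+1$ to a set $S$ of size $s$. Let $d$ be the average degree of $G_n$. Write $\widehat R_{uv}$ and $\widehat R'_{uv}$ for the resistances in $G_n$ and $G_{n+1}$.

**Definition 1 (Renormalized resistance distance [1]).** Regard $x$ as isolated in $G_n$, apply $t\mapsto t/(1+t)$ to all resistances, and sum the absolute changes. Since resistances can only decrease, the result is
$$D_n=\sum_{u<v\le n}\Big(\frac1{1+\widehat R'_{uv}}-\frac1{1+\widehat R_{uv}}\Big)+\sum_{u\le n}\frac1{1+\widehat R'_{ux}}.$$

**Definition 2 (Centered distances).** For $i=1,2$, let $\gamma_i$ be the average of $(1+\widehat R_{uv})^{-i}$ over $u<v\le n$. Set
$$T_n=\frac{d^{3/2}}{2n\gamma_2\sqrt{1-2d/n}}\Big(D_n-n\gamma_1-\frac{n\gamma_2}{d}\Big),$$
$$W_n=\frac{d}{n(1-\gamma_1)}\Big(D_n-n\gamma_1-n\gamma_2\Big(\frac s{d^2}-\frac1s+\frac1d\Big)\Big).$$

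Like $Z_n$, the statistic $T_n$ is an affine function of $D_n$ with coefficients computed from $G_n$. The statistic $W_n$ also corrects for the degree of $x$.

**Definition 3 (Spectral resistance increment).** Let $\widehat R$ and $\widehat R'$ be the $n\times n$ matrices of resistances between old vertices. Put $\lambda=2/\|J\widehat RJ\|$ and $\lambda'=2/\|J\widehat R'J\|$, with the value $0$ if the matrix has an infinite entry. Set
$$N_n=\frac n4(\lambda'-\lambda)-\frac{\lambda(2d-\lambda)(1-\lambda/n)}{4(d-\lambda)^2}.$$

A statistic is set to zero whenever its formula is undefined.

## 4 Graph Models

As in [1], let $G_{n+1}\sim\mathcal G(n+1,p,q)$. Edges are independent, with probability $p$ between vertices of equal parity and $q$ otherwise, and $G_n$ is the subgraph induced by $[n]$. The parameters depend on $n$. **Throughout, $0<q\le p$ and $\limsup p<1$.**

Let $C_1$ be the set of old vertices in the community of $x$, and let $C_2=[n]\setminus C_1$. Their sizes are $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. Let $k$ be the number of cross-community edges of $G_n$, and let $j=|S\cap C_2|$ be the number of new ones. We test
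$$H_0:\ j=0\qquad\text{against}\qquad H_1:\ j\ge1.$$

Write $\mathbb P_j$ for the law given $j$. Under $\mathbb P_j$, the graph $G_n$, the $p$-random subset $S\cap C_1$ and the uniform $j$-subset $S\cap C_2$ are independent. Under $H_1$, the number $j$ is $\mathrm{Bin}(n_2,q)$ conditioned to be positive.

A possibly randomized test is *label-free* if its rejection probability is unchanged by permutations of $[n]$. This expresses that the communities are unknown. All our tests are label-free. Finally, put
$$a=\frac{np}2,\quad b=\frac{nq}2,\quad\theta=a-b,\quad\sigma^2=a(1-p)+b(1-q),\quad\mu=\frac{2\theta}\sigma.\tag{2}$$

## 5 Main Results

### 5.1 Informal Presentation of the Results

The two communities are joined by a conductance close to $k$. One more bridge therefore adds about $n^2/(4k^2)$ to $D_n$. The main noise in $D_n$ comes from the degree of $x$ and has order $n/a^{3/2}$. Signal and noise balance at $q\asymp(p/n)^{3/4}$. Subtracting the effect of the degree lowers the noise to $O_P(n/a^2)$, which allows $q\ll p/\sqrt n$.

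The spectral norm in Definition 3 discards this local noise and retains the bottleneck. Each bridge raises $\lambda$ by about $4/n$. The other new edges produce a predictable drift, which $N_n$ subtracts.

When $q$ is close to $p$, each neighbor of $x$ carries a nearly Gaussian score, and belonging to $C_2$ shifts this score by $\mu$ standard deviations. One shifted score among $a$ is visible when $\mu$ exceeds $\sqrt{2\log a}$.

### 5.2 Tests for the Growing Stochastic Blockmodel

**Theorem 1.** *Let $p=\omega(\log n/n)$.*

*(a) Suppose $\limsup q/p<1$. For every sequence $0\le j=o(\sqrt{np})$,*
$$N_n=j+o_P(1)\qquad\text{under }\mathbb P_j.$$
*Moreover, $\min_{1\le j\le n_2}\mathbb P_j(N_n\ge1/2)\to1$.*

*(b) If $\lambda\le d/2$, reject $H_0$ when $N_n\ge1/2$. If $\lambda>d/2$, reject when $s\ge0.9\,d$. For every $0<q\le p$, this test has level tending to $0$ and power tending to $1$ against $H_1$.*

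The next theorem concerns the distance of [1] itself.

**Theorem 2.** *Let $p=\omega(\log n/n)$ and $q=o(\sqrt{p/n})$.*

*(a) Suppose that $p=o(n^{-1/3})$ or that $n^2q=\omega(\sqrt{np})$. For fixed $j\ge0$ and $z\in\mathbb R$,*
$$\mathbb P_j(T_n\ge z)=\Phi(j\rho_n-z)+o(1),\qquad\rho_n=\frac{(p/n)^{3/2}}{q^2\sqrt{2(1-p)}}.$$
*Thus the threshold $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$ gives asymptotic level exactly $\varepsilon$. The power against $H_1$ tends to $1$ if $q=o((p/n)^{3/4})$. The power against $\mathbb P_1$ tends to $\varepsilon$ if $q=\omega((p/n)^{3/4})$.*

*(b) If $q=o(p/\sqrt n)$, then $W_n=O_P(1)$ under $H_0$, and $W_n\to\infty$ in probability under $H_1$.*

Each part covers the whole range (1). The last theorem gives the limit for arbitrary tests.

**Theorem 3.** *Let $np\to\infty$, fix $\varepsilon\in(0,1)$, and put*
$$\beta_n=\varepsilon+(1-\varepsilon)\,\Phi\big(\mu-\sqrt{2\log a}\big).$$

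*(a) Every label-free test of level at most $\varepsilon+o(1)$ has power at most $\beta_n+o(1)$ against $\mathbb P_1$.*

*(b) A randomized polynomial-time test that uses neither $p$ nor $q$ has level $\varepsilon+o(1)$ and power at least $\beta_n-o(1)$ against $\mathbb P_j$, uniformly in $1\le j\le n_2$.*

*(c) Another such test has level tending to $0$ and power tending to $1$ against $H_1$, for every $0<q\le p$. If instead $np=\Theta(1)$, no label-free test has this property.*

Parts (a) and (c) are compatible because, when $q\sim p$, the alternative $H_1$ typically produces many new bridges.

## 6 Discussion

The table lists ranges in which the power against $H_1$ tends to one.

| Test | Range of $p$ | Range of $q$ | Explicit threshold |
|---|---|---|---|
| $Z_n$ [1] | $\log n/n\ll p\lesssim n^{-1/2}$ | $n^{-2}\ll q\ll p/n$ | no |
| $T_n$ | $\log n/n\ll p\ll n^{-1/3}$ | $q\ll(p/n)^{3/4}$ | yes |
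| $W_n$ | $p\gg\log n/n$ | $q\ll p/\sqrt n$ | no |
| Theorem 1(b) | $p\gg\log n/n$ | $q\le p$ | yes |
| Theorem 3(c) | $p\gg1/n$ | $q\le p$ | yes |

Theorems 1(a) and 2 lie in the regime of exact recovery. They show how much resistance statistics reveal without a partition, which is the aim of [1]. The test of Theorem 3 does use approximate partitions, and it succeeds where exact recovery is impossible. We do not know whether a norm of the resistance perturbation can attain the power $\beta_n$.

## Appendix A. Proof of the Main Results

We pass to subsequences freely. An estimate proved for every sequence $j=o(\sqrt a)$ holds uniformly over $j\le j_n$, for any given $j_n=o(\sqrt a)$.

### A.1 Eliminating the New Vertex

We use Kron reduction [14]. Let $L$ be the Laplacian of $G_n$, and put
$$w=\mathbf 1_S/s,\qquad Q=\operatorname{diag}(\mathbf 1_S)-\mathbf 1_S\mathbf 1_S^T/s,\qquad L'=L+Q.$$
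The matrix $Q$ is an orthogonal projection.

Let $\mathcal U$ be the space of vectors that sum to zero on each community, and let $\Pi$ be the projection onto $\mathcal U$. Put $M=\Pi L\Pi$, and let $K$ be its inverse on $\mathcal U$, extended by zero. With $\chi=\mathbf 1_{C_2}$, define
$$g=\Pi L\chi,\qquad h=Kg,\qquad\psi=\chi-h,\qquad\kappa=\psi^TL\psi=\chi^TL\chi-g^TKg.$$
Primes denote the same objects for $L'$. Note that $\chi^TL\chi=k$ and $\|Q\chi\|^2=j-j^2/s$. We use the conventions $0/0=0$ and $1/0=\infty$.

**Lemma 1.** *If $s\ge1$, then $\lambda$ and $\lambda'$ are the least eigenvalues of $L$ and $L'$ on $\mathbf 1^\perp$. If also $M$ is positive definite on $\mathcal U$, then*
$$\widehat R_{uv}=(e_u-e_v)^TK(e_u-e_v)+(\psi_u-\psi_v)^2/\kappa,\tag{3}$$
*the same formula holds with primes, and*
$$\widehat R'_{ux}=1/s+(e_u-w)^TK'(e_u-w)+(\psi'_u-w^T\psi')^2/\kappa',\tag{4}$$
$$h'=h+K'Q\psi,\qquad\kappa'=\kappa+\|Q\psi\|^2-\psi^TQK'Q\psi.\tag{5}$$

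*Proof.* The energy of a potential $(f,f_x)$ on $G_{n+1}$ is $f^TL'f+s(f_x-w^Tf)^2$. Optimizing over $f_x$ shows that $\widehat R'$ is the resistance matrix of the weighted Laplacian $L'$, and that
$$\widehat R'_{ux}=1/s+\sup_f\{2(e_u-w)^Tf-f^TL'f\}.$$
The first claim now follows from Section 2.1.

Since $\Pi L\psi=0$, a vector $f=c\mathbf 1+t\psi+y$ with $y\in\mathcal U$ has $f^TLf=\kappa t^2+y^TMy$. Hence, for $z\perp\mathbf 1$,
$$\sup_f\{2z^Tf-f^TLf\}=z^TKz+(z^T\psi)^2/\kappa.$$
This gives (3) and (4). Finally, $\Pi L'(\psi-K'Q\psi)=0$, so $\psi'=\psi-K'Q\psi$, and (5) follows. ∎

### A.2 Concentration in the Stochastic Blockmodel

In Sections A.2–A.4 we assume $a/\log n\to\infty$. Put $E=M-d\,\Pi$, and write $\operatorname{tr}_iX=\sum_{u\in C_i}X_{uu}$. Let $d_u$ be the degree of $u$ in $G_n$, and $d_u^\times$ its number of cross-community edges.

**Lemma 2.** *The following estimates hold.*

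1. *$d=a+b+O_P(1)$, $\ \|E\|=o_P(a)$ and $\lambda=2b+o_P(a)$. In particular, w.h.p. $M'\succeq M\succeq(a/2)\Pi$.*
2. *$\|E\|_F^2=O_P(na)$ and $\operatorname{tr}_iE=O_P(\sqrt{na})$.*
3. *$k=O_P(nb)$ and $\|g\|^2=O_P(k)$.*

*Proof.* (1) The variable $d$ has mean $a+b+O(1)$ and variance $O(p)$.

We use the matrix Bernstein inequality [15]. For independent centered symmetric $n\times n$ matrices with $\|X_i\|\le2$ and $\|\sum\mathbb EX_i^2\|\le V$, it states that
$$\mathbb P\Big(\big\|\textstyle\sum X_i\big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{V+2t/3}\Big).$$
Applied to the centered edge Laplacians, with $V=2np$, it gives $\|L-\mathbb EL\|=O_P(\sqrt{a\log n})=o_P(a)$. The space $\mathcal U$ is invariant under $\mathbb EL$, with eigenvalues $a+b+O(1)$. The least eigenvalue of $\mathbb EL$ on $\mathbf 1^\perp$ is $2b$. Weyl's inequality completes the argument.

(2) We have $\|E\|_F^2\le\|L-dI\|_F^2\le\sum_u(d_u-a-b)^2+nd$, and the last expression has mean $O(na)$. Also,
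$$\operatorname{tr}_iE=\sum_{u\in C_i}d_u-k/n_i-(n_i-1)d.$$
This has mean $O(a)$, because the expected degrees differ by at most $p$. It is a linear combination of edge indicators with bounded coefficients, so its variance is $O(na)$.

(3) The first bound is Markov's inequality. For $u\in C_i$ we have $g_u=\pm(d_u^\times-k/n_i)$. Given $k$, the variable $d_u^\times$ is hypergeometric with mean $k/n_i$ and variance at most $k/n_i$. Thus $\mathbb E[\|g\|^2\mid k]\le2k$. ∎

We also need to sum over $S$. Let $j\le a$, so that each vertex belongs to $S$ with probability at most $p$, and let $y$ be a vector determined by $G_n$. The inequalities of Markov and Chebyshev, applied conditionally on $G_n$, give
$$\sum_{u\in S}|y_u|=O_P\Big(p\sum_u|y_u|\Big),\qquad\sum_{u\in S}y_u=p\sum_{C_1}y_u+\frac j{n_2}\sum_{C_2}y_u+O_P(\sqrt p\,\|y\|).\tag{6}$$
In the same way, $\sum_{S\cap C_2}y_u=O_P(\sqrt{j/n}\,\|y\|)$ if $y\in\mathcal U$.

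### A.3 The Spectral Increment: Proof of Theorem 1

First-order perturbation of the algebraic connectivity is classical (see [16]), and approximations of the Fiedler vector in blockmodels appear in [17]. Here we need the increment to precision $o(1/n)$.

**Part (a).** We have $\theta\asymp a$. Put $\nu=\|J\chi\|^2=n_1n_2/n$.

*The eigenvector.* Since $\mathcal U$ has codimension one in $\mathbf 1^\perp$, interlacing shows that the second eigenvalue of $L$ on $\mathbf 1^\perp$ is at least the least eigenvalue of $M$ on $\mathcal U$. By Lemma 2, the latter exceeds $\lambda+\theta/2$ w.h.p.

The eigenvector for $\lambda$ is therefore not in $\mathcal U$, and we scale it as $y=J\chi-\xi$ with $\xi\in\mathcal U$. Projecting $Ly=\lambda y$ onto $\mathcal U$ and onto $J\chi$ gives
$$(M-\lambda)\xi=g,\qquad\lambda\nu=k-g^T\xi.$$
We have $k/\nu=2b+O_P(1)$ by Chebyshev's inequality, and $\|g\|^2=O_P(na)$. Lemma 2 then yields
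$$\lambda=2b+O_P(1),\quad\|\xi\|^2=O_P(1/p),\quad\|\xi-g/\theta\|^2=o_P(1/p),\quad\|y\|^2=\tfrac n4(1+O_P(1/a)).\tag{7}$$

*The increment.* Let $\hat y=y/\|y\|$. Write a unit vector in $\mathbf 1^\perp$ as $f=t\hat y+z$ with $z\perp\hat y$. Young's inequality gives
$$\|Qf\|^2\ge(1-2/\theta)\,t^2\|Q\hat y\|^2-(\theta/2-1)\|z\|^2.$$
Also $f^T(L-\lambda)f\ge(\theta/2)\|z\|^2$. Add these bounds, and use $t^2+\|z\|^2=1$ and $\|Q\hat y\|\le1$. This gives the first inequality in
$$(1-2/\theta)\|Q\hat y\|^2\le\lambda'-\lambda\le\|Q\hat y\|^2.\tag{8}$$
The second follows by taking $f=\hat y$.

*The quadratic form.* Expand $\|Qy\|^2=\|Q\chi\|^2-2\chi^TQ\xi+\|Q\xi\|^2$. The first term is $j+o_P(1)$. By (6) and (7), $\sum_S\xi_u=O_P(1)$, and so
$$\chi^TQ\xi=\sum_{S\cap C_2}\xi_u-\frac js\sum_S\xi_u=O_P(\sqrt{j/a})=o_P(1).$$
The same estimates give $\|Q\xi\|^2=\theta^{-2}\sum_Sg_u^2+o_P(1)$.

In $g_u=\pm(d_u^\times-k/n_i)$ we may replace $k/n_i$ by $\mathbb Ed_u^\times$, since this changes $(\sum_Sg_u^2)^{1/2}$ by $O_P(\sqrt a)$. The vertices of $S\cap C_2$ then contribute $O_P(jb)=o_P(a^2)$ to the sum. For $u\in C_1$, the $d_u^\times$ are independent $\mathrm{Bin}(n_2,q)$ variables, independent of $S$, with fourth central moment $O(a^2)$. Chebyshev's inequality gives $\sum_Sg_u^2=ab(1-q)+o_P(a^2)$.

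Combining this with (7) and (8),
$$\frac n4(\lambda'-\lambda)=j+\frac{ab(1-q)}{\theta^2}+o_P(1).$$
Since $\lambda=2b+O_P(1)$ and $d=a+b+O_P(1)$, the term subtracted in $N_n$ is $ab(1-q)/\theta^2+o_P(1)$. Thus $N_n=j+o_P(1)$.

Finally, $f^TQf=\min_c\sum_S(f_u-c)^2$ increases with $S$, and hence so does $N_n$. Coupling the sets $S\cap C_2$ increasingly in $j$ shows that $\mathbb P_j(N_n\ge1/2)\ge\mathbb P_1(N_n\ge1/2)$ for all $j\ge1$.

**Part (b).** Assume $q/p\to\alpha\in[0,1]$. By Lemma 2, $\lambda/d\to2\alpha/(1+\alpha)$ in probability. So w.h.p. the first rule is used if $\alpha<1/3$, and the second if $\alpha>1/3$.

By part (a), the first rule has vanishing errors whenever $\alpha<1$. The second has vanishing errors whenever $\alpha\ge1/4$, because then $s/d\to1/(1+\alpha)\le0.8$ under $H_0$ and $s/d\to1$ under $H_1$. This covers every $\alpha$. ∎

### A.4 The Distance $D_n$ Under the Null and Alternate Hypotheses

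Assume $b+j=o(\sqrt a)$, and work under $\mathbb P_j$. The first estimate below is a trace expansion of the kind used in [4].

**Lemma 3.** *We have $\operatorname{tr}_iK=n_i/d+O_P(n/a^2)$. Moreover, $K-K'\succeq0$ and $\operatorname{tr}(K-K')=s/d^2+O_P(a^{-2})$.*

*Proof.* The first claim follows from Lemma 2 and the identity $K=\Pi/d-E/d^2+EKE/d^2$.

The resolvent identity gives $K-K'=KQK-KQK'QK$, and $0\preceq QK'Q\preceq(2/a)Q$. Hence $K-K'\succeq0$ and
$$\operatorname{tr}(K-K')=(1+O(1/a))\Big(\sum_{u\in S}(K^2)_{uu}-\|K\mathbf 1_S\|^2/s\Big).$$
The last term is at most $4/a^2$. Taylor's theorem for $t^{-2}$ on $[a/2,\infty)$ gives
$$K^2=\Pi/d^2-2E/d^3+\Delta,\qquad0\preceq\Delta\preceq48E^2/a^4.$$
We have $\sum_S\Pi_{uu}=s+O(1)$. By (6) and Lemma 2, $\sum_SE_{uu}=O_P(a)$ and $\sum_S\Delta_{uu}=O_P(p\cdot na/a^4)=O_P(a^{-2})$. ∎

Define
$$\eta=\sum_{u\in S}h_u^2,\qquad Y=\frac1{k+1}+\frac{n^2\eta}{(k+1)^2},\qquad\Gamma_j=\frac{n^2j}{4(k+1)(k+j+1)}.$$

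**Proposition 1.** *We have*
$$D_n=n\gamma_1+n\gamma_2\Big(\frac s{d^2}-\frac1s+\frac1d\Big)+(1+o_P(1))\Gamma_j+O_P\Big(\frac n{a^2}+Y\Big),$$
*and $Y=O_P\big(n/(a(k+1))\big)$.*

*Proof.* Write $X\simeq X'$ when $X-X'=o_P(\Gamma_j)+O_P(n/a^2+Y)$.

*Step 1: the bottleneck.* By Lemma 2 and the identity $g'=g+\Pi Q\chi$, we have $\|g\|^2=O_P(k)$ and $\|g'\|^2=O_P(k+j)$. Consequently,
$$\kappa=(1+o_P(1))k,\quad\kappa'=(1+o_P(1))(k+j),\quad\|h\|^2=O_P(\kappa/a^2),\quad\|h'\|^2=O_P(\kappa'/a^2).\tag{9}$$
W.h.p. each of $\kappa,\kappa'$ is either at least $1/2$ or zero. In the second case the corresponding vector $h$ or $h'$ vanishes.

By (6), $\eta=O_P(k/(na))=o_P(1)$, which gives the bound on $Y$.

Put $\omega=\kappa/(1+\kappa)$ and $\omega'=\kappa'/(1+\kappa')$. By (5), $\kappa'-\kappa=(1+O(1/a))\|Q\psi\|^2$. Moreover, $\|Q\psi\|$ differs from $\sqrt{j-j^2/s}$ by at most $\sqrt\eta$. Treating $j=0$ and $j\ge1$ separately, we obtain
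$$n_1n_2(\omega'-\omega)\simeq\Gamma_j,\qquad n(\omega'-\omega)\simeq0.\tag{10}$$

*Step 2: the centering.* Let $\omega_{uv}=1$ for a pair in one community, and $\omega_{uv}=\omega$ otherwise. By (3),
$$\frac1{1+\widehat R_{uv}}=\frac{\omega_{uv}}{1+\omega_{uv}r_{uv}},$$
where
$$r_{uv}=(e_u-e_v)^TK(e_u-e_v)+\frac{(h_u-h_v)^2-2(\chi_u-\chi_v)(h_u-h_v)}\kappa.$$
This also holds when $\kappa=0$. By (9), $\max|r_{uv}|=O_P(1/a)$. Since $K\mathbf 1_{C_i}=0$ and $h\in\mathcal U$, the sums over unordered pairs are
$$\begin{aligned}\sum_{\rm same}r_{uv}&=n_1\operatorname{tr}_1K+n_2\operatorname{tr}_2K+O_P(n/a^2),\\ \sum_{\rm cross}r_{uv}&=n_2\operatorname{tr}_1K+n_1\operatorname{tr}_2K+O_P(n/a^2).\end{aligned}\tag{11}$$
All of this holds with primes as well.

Put $\gamma=(1+\omega^2)/2$. Expanding to first order in $r_{uv}$ and using Lemma 3, we find
$$\gamma_2=\gamma+O_P(1/a),\qquad n\gamma_1=\frac n2(1+\omega)-\frac{2n\gamma}d+O_P\Big(\frac n{a^2}+\frac1{k+1}\Big).\tag{12}$$

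*Step 3: pairs of old vertices.* The pair $u,v$ contributes to $D_n$ the nonnegative amount
$$\frac{\omega'_{uv}-\omega_{uv}+\omega_{uv}\omega'_{uv}(r_{uv}-r'_{uv})}{(1+\omega_{uv}r_{uv})(1+\omega'_{uv}r'_{uv})}.$$
The denominators are $1+O_P(1/a)$ uniformly. Because the terms are nonnegative, this factor can be taken outside the sum. By (10), (11) and Lemma 3, the total is
$$(1+O_P(1/a))\Big[n_1n_2(\omega'-\omega)+(1+\omega\omega')\frac{ns}{2d^2}+O_P\Big(\frac n{a^2}\Big)\Big]\simeq\Gamma_j+\frac{n\gamma s}{d^2}.\tag{13}$$

*Step 4: pairs containing $x$.* Put $\tau=w^T\psi'=j/s-w^Th'$. By (4), $\widehat R'_{ux}=\chi_u/\kappa'+r_u$, where
$$r_u=\frac1s+(e_u-w)^TK'(e_u-w)+\frac{(h'_u+\tau)^2-2\chi_u(h'_u+\tau)}{\kappa'}.$$
If $\kappa'=0$, the last numerator vanishes. By (5) and the Cauchy–Schwarz inequality, $|\tau|=O_P(j/a+\sqrt{\eta/a})=o_P(1)$. By (9), also $|\tau|/\kappa'=O_P(1/a)$. Hence $\max|r_u|=O_P(1/a)$. Furthermore,
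$$\frac{n|\tau|}{\kappa'}=O_P\Big(\frac{nj}{a(k+j+1)}+\frac{n\sqrt{\eta/a}}{k+1}\Big)\simeq0.$$
Indeed, the first term equals $4\Gamma_j(k+1)/(na)=o_P(\Gamma_j)$, and the second is at most $Y+1/a$.

Since $w^TK'w\le2/(as)$, Lemma 3 now gives
$$\sum_{u\in C_i}r_u\simeq\frac{n_i}s+\operatorname{tr}_iK'\simeq\frac n2\Big(\frac1s+\frac1d\Big).$$
Expanding to first order in $r_u$ and using (10),
$$\sum_{u\le n}\frac1{1+\widehat R'_{ux}}\simeq\frac n2(1+\omega)-n\gamma\Big(\frac1s+\frac1d\Big).\tag{14}$$
Add (13) and (14), and substitute (12). ∎

**Lemma 4.** *Under the assumptions of Theorem 2(a), $Y=o_P(n/a^{3/2}+\Gamma_j)$.*

*Proof.* If $j\ge1$, or if $n^2q/\sqrt a\to\infty$, this follows from the bound on $Y$ in Proposition 1. There remains the case $j=0$, $n^2q=O(\sqrt a)$ and $p=o(n^{-1/3})$.

Here $p\,\mathbb Ek\to0$, so w.h.p. no vertex of $S$ is an endpoint of a cross-community edge. Thus $|g_u|=k/n_1$ on $S$. From $h=(g-KEg)/d$ and (6),
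$$\eta=O_P\Big(\frac{k^2}{n^2a}+\frac{p\|Eg\|^2}{a^4}\Big).$$

Split $L=L_{\rm in}+L_{\rm out}$ into its within-community and cross-community parts. We have $\|L_{\rm out}\|\le2k=O_P(\sqrt a)$ and $\|(\mathbb EL_{\rm in}-d)g\|=O_P(\|g\|)$. The vector $g$ is independent of $L_{\rm in}$, so
$$\mathbb E\big[\|(L_{\rm in}-\mathbb EL_{\rm in})g\|^2\mid g\big]\le2p\sum_{u<v}(g_u-g_v)^2=2np\|g\|^2.$$
Therefore $\|Eg\|^2=O_P(ak)$, and $Y=O_P(1+n/a^2)$. This is $o_P(n/a^{3/2})$ because $a^{3/2}=o(n)$. ∎

**Proof of Theorem 2.** (a) Since $b+j=o(\sqrt a)$, the variable $(s-d)/\sqrt{a(1-p)}$ is asymptotically standard normal. Also,
$$s/d^2-1/s=2(s-d)/d^2+O_P(a^{-2}).$$
Proposition 1 and Lemma 4 give
$$T_n=\frac{s-d}{\sqrt{a(1-p)}}+(1+o_P(1))\frac{a^{3/2}\,\Gamma_j}{2n\gamma\sqrt{1-p}}+o_P(1).\tag{15}$$
For $j=0$ the middle term vanishes. Now fix $j\ge1$. If $n^2q\to\infty$, then $k=(1+o_P(1))n^2q/4$ and $\gamma=1+o_P(1)$, so the middle term is $(1+o_P(1))j\rho_n$. If $n^2q=O(1)$, then $k=O_P(1)$, and both the middle term and $\rho_n$ diverge. This proves the formula for $\mathbb P_j(T_n\ge z)$.

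Under $H_1$ we have $j=O_P(1+b)=o_P(\sqrt a)$ and $\Gamma_j\ge\Gamma_1$. So (15) gives $T_n\to\infty$ in probability whenever $\rho_n\to\infty$.

(b) By (12), w.h.p. $1-\gamma_1\asymp1/(k+1)+1/a$. The remainder in Proposition 1 therefore contributes $O_P(1)$ to $W_n$. Under $H_1$, the term $\Gamma_j\ge\Gamma_1$ contributes at least a constant times
$$\min\Big\{\frac{na}{k+1},\ \frac{na^2}{(k+1)^2}\Big\}.$$
This diverges, because $k=O_P(n^2q)=o_P(a\sqrt n)$. ∎

### A.5 An Optimal Test: Proof of Theorem 3(b) and (c)

From now on we assume only $a\to\infty$. Put $c_n=\mu-\sqrt{2\log a}$, and note that $\sigma^2\asymp a$. Let $A$ be the adjacency matrix of $G_n$, and let $\zeta=\mathbf 1_{C_1}-\mathbf 1_{C_2}$.

We use a spectral estimate followed by a vote on held-out vertices, as in [10, 12]. Instead of classifying each vertex, we build a confidence set for each community. The spectral step relies on the following result.

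**Lemma 5 ([18, Theorem 2.1]).** *Consider a graph on $m$ vertices with independent edges, whose largest edge probability is $p$. With probability at least $1-1/m$, the following holds. Delete the edges at any set of at most $10/p$ vertices, and let $d'$ be the resulting maximal degree. Then the resulting adjacency matrix is within $C(\sqrt{mp}+\sqrt{d'})$, in spectral norm, of the expectation of the original one. The constant $C$ is absolute.*

**The test.** Relabel $[n]$ uniformly at random, which makes the test label-free. Cut it into $F=\lceil\log n\rceil$ folds whose sizes differ by at most one. For each fold $B$, let $G^B$ be the graph induced on the other $n_B=n-|B|$ vertices, and let $d_B$ be its average degree.

1. Delete the edges of $G^B$ at vertices of degree above $5d_B$, and call the resulting adjacency matrix $\tilde A$.
2. Let $y$ be a top eigenvector of $\tilde A-(d_B/n_B)\mathbf 1\mathbf 1^T$, with $\|y\|^2=n_B$. By sorting, find the sign vector $\zeta^B$ nearest to $y$ among those with $|\sum_v\zeta^B_v|\le1$.
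3. Flip $\zeta^B$ if necessary, so that it has nonnegative inner product with the vector of the first fold on their common coordinates.
4. For $u\in B$, put $X_u=\sum_{v\notin B}A_{uv}\zeta^B_v$. Put $\theta_B=|B|^{-1}\sum_{u\in B}|X_u|$.

Set $\hat\sigma^2=d(1-d/n)$ and $t=\sqrt{2\log d}+(\log d)^{-1/4}$, and define
$$V_\pm=\bigcup_B\{u\in B:\ \pm X_u\ge\theta_B-t\hat\sigma\}.$$
The test $\phi$ rejects when $d>1$, $\ \min_B\theta_B\ge\frac12\hat\sigma\sqrt{\log d}$, and $S$ is contained in neither $V_+$ nor $V_-$.

We show that $\phi$ has level $o(1)$ and power at least $\Phi(c_n)-o(1)$, uniformly in $j\ge1$. Rejecting also when an independent coin of probability $\varepsilon$ succeeds then proves part (b).

**The scores.** Condition on the relabeling. For the analysis, orient each $\zeta^B$ so that $\langle\zeta,\zeta^B\rangle\ge0$. This orientation depends only on $G^B$ and does not affect $\theta_B$. Put $m_B=\frac{p-q}2\langle\zeta,\zeta^B\rangle\in[0,\theta]$.

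Given $G^B$, the scores $X_u$ with $u\in B$ are independent. Each is a sum of independent terms bounded by one, and
$$|\mathbb EX_u-\zeta_um_B|\le1,\qquad(1-O(1/F))\sigma^2\le\operatorname{Var}X_u\le(1+1/n)\sigma^2.$$
Use $|\mathbb EX|\le\mathbb E|X|\le(\mathbb EX^2)^{1/2}$, Chebyshev's inequality and a union bound over the folds. W.h.p., for all $B$,
$$\theta_B=m_B+O\big(1+\sigma n^{-1/4}+\min\{\sigma,\sigma^2/m_B\}\big).\tag{16}$$
Since $d=a+b+O_P(1)$, we also have
$$\hat\sigma^2=\sigma^2\big(1+\mu^2/(4n)\big)+O_P(1).\tag{17}$$

If $\mu\le\frac12\sqrt{\log a}$, then $\theta_B\le\frac14\sigma\sqrt{\log a}+O(\sigma)$, so $\phi$ accepts w.h.p. Since $\Phi(c_n)\to0$, both claims hold in this case. Assume henceforth that $\mu\ge\frac12\sqrt{\log a}$.

**The spectral step.** The expected adjacency matrix of $G^B$ is $\frac{p+q}2\mathbf 1\mathbf 1^T+\frac{p-q}2\zeta\zeta^T-pI$, and $|\sum_{v\notin B}\zeta_v|\le|B|+1$. Chebyshev's inequality shows that w.h.p., for all $B$,
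$$d_B=n_B(p+q)/2+O(\sqrt a+\theta/F^2),$$
and hence $2np\le5d_B\le6np$.

A vertex of $G_n$ has degree above $2np$ with probability at most $e^{-np/3}$. By Markov's inequality, w.h.p. there are at most $1/p$ such vertices. So Lemma 5 applies to all folds. The matrix in step 2 is then within $O(\sigma+\theta/F^2)$ of $\frac{p-q}2\zeta\zeta^T$, whose nonzero eigenvalue is $(1+o(1))\theta$.

The Davis–Kahan theorem gives $\min_\pm\|y\mp\zeta\|^2=O(n\mu^{-2}+nF^{-4})$. Some sign vector admissible in step 2 differs from $\zeta$ in at most $|B|+1$ places. Thus w.h.p., for all $B$,
$$\|\zeta^B-\zeta\|^2=O(n\mu^{-2}+n/F),\qquad m_B=\theta\big(1-O(\mu^{-2}+1/F)\big).\tag{18}$$
In particular, step 3 produces our orientation up to one global sign, which only exchanges $V_+$ and $V_-$. Also, (16) becomes $\theta_B=m_B+O(\sigma/\sqrt{\log a})$.

**Level.** Put $t_0=\sqrt{2\log a}+\frac12(\log a)^{-1/4}$. By the last estimate and (17), w.h.p. $\theta_B-t\hat\sigma\le m_B-1-t_0\sigma$ for all $B$. For $u\in B\cap C_1$, Bernstein's inequality given $G^B$ yields
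$$\mathbb P(X_u<m_B-1-t_0\sigma)\le\exp\Big(-\frac{t_0^2/2}{1+1/n+t_0/(3\sigma)}\Big)=o(1/a).$$
Under $\mathbb P_0$, the expected number of such vertices in $S$ is therefore $o(1)$. Hence $S\subset V_+$ w.h.p.

**Power.** We may assume $c_n\to c\in(-\infty,\infty]$. By (17) and (18), w.h.p. $\min_B\theta_B/\hat\sigma\ge(\frac12-o(1))\sqrt{2\log a}$, so the condition on $\min_B\theta_B$ is met.

Fix a real $c'<c$. Since $\sqrt{\log a}/F\to0$, the same estimates show that w.h.p., for all $B$,
$$\frac{m_B+\theta_B-t\hat\sigma}\sigma\ge c_n-O(\mu/F)-o(1)>c'.$$
Call $u\in B$ *clear* if $m_B-\zeta_uX_u\le c'\sigma$. On the event above, the clear vertices of $C_2$ lie outside $V_+$, and those of $C_1$ lie outside $V_-$.

By the Berry–Esseen theorem, given $G^B$, the vertices of $B$ are independently clear with probability $\Phi(c')+o(1)$. By Chebyshev's inequality, w.h.p. the number of clear vertices in each $B\cap C_1$ is within $n^{2/3}$ of its conditional mean. So a positive fraction of $C_1$ is clear. Since $np\to\infty$, w.h.p. $S\not\subset V_-$.

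For any $j\ge1$, a uniformly chosen member of $S\cap C_2$ is clear with probability $\Phi(c')+o(1)$. The power is therefore at least $\Phi(c')-o(1)$. Letting $c'\uparrow c$ proves (b).

**Part (c).** Use $\phi$ if $\min_B\theta_B\ge d/4$, and otherwise reject when $s\ge0.9\,d$. Suppose $q/p\to\alpha$. In both ranges of $\mu$ above, $\min_B\theta_B/d\to(1-\alpha)/(1+\alpha)$ in probability, so the rules switch at $\alpha=3/5$. The test $\phi$ has vanishing errors if $\alpha<1$, because then $\mu\asymp\sqrt a$. The degree rule has vanishing errors if $\alpha\ge1/4$, as in Section A.3.

Now let $np=\Theta(1)$. By the second moment method, w.h.p. a positive fraction of each community is isolated in $G_n$. Given such a graph, under either hypothesis $S$ consists of a single isolated vertex with probability at least a constant $\delta>0$. All these outcomes are isomorphic, so a label-free test rejects them with the same probability. Its two errors therefore sum to at least $\delta-o(1)$. ∎

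### A.6 The Bound on the Power: Proof of Theorem 3(a)

The truncated second moment method, and the form of $\beta_n$, come from the Gaussian problem of detecting one shifted coordinate [19]. Two further issues arise here: the likelihood ratios are dependent, and the community sizes are fixed.

We may assume $c_n\to c\in[-\infty,\infty)$. Then $\mu\le\sqrt{2\log a}+O(1)$. Put $\delta=(p-q)/p$, so that $\delta=O(\mu/\sqrt a)$ and $(1+\mu^2)\delta\to0$. Taylor expansion gives
$$\log\frac{p(1-q)}{q(1-p)}=\frac\mu\sigma(1+O(\delta)),\qquad\sqrt{pq}+\sqrt{(1-p)(1-q)}=1-\frac{\mu^2}{8n}(1+O(\delta)).$$
Likewise, both Kullback–Leibler divergences between $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$ equal $\frac{\mu^2}{2n}(1+O(\delta))$.

The laws of $s$ under $\mathbb P_0$ and $\mathbb P_1$ are $\mathrm{Bin}(n_1,p)$ and its shift by one. Their total variation distance is $o(1)$. It therefore suffices to prove, uniformly for $|s-a|\le a^{2/3}$, that
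$$\mathbb P_1(\text{accept}\mid s)\ge(1-\Phi(c))\,\mathbb P_0(\text{accept}\mid s)-o(1).\tag{19}$$

For a label-free test, the acceptance probability depends only on how many vertices of each community lie inside and outside $S$. Fix $S\subset C_1$ of size $s$. Let $\mathbb Q_0$ be the law of $G_n$, and let $\mathbb Q_u$ be its law when $u\in S$ is moved to the second community.

*Step 1: moving one neighbor.* Let $\ell_u=d\mathbb Q_u/d\mathbb Q_0$, which depends only on the edges at $u$. Under $\mathbb Q_u$, the variable $\log\ell_u$ has mean $\mu^2/2+o(1)$ and variance $(1+o(1))\mu^2$. It is a sum of independent terms, each within $O(\mu/\sigma)$ of its mean. Hence
$$\mathbb Q_u(\ell_u\le a/\log a)\to1-\Phi(c).$$
This follows from the central limit theorem if $c$ is finite, and from Chebyshev's inequality if $c=-\infty$.

Put $\tilde\ell_u=\ell_u\mathbf 1\{\ell_u\le a/\log a\}$. Under $\mathbb Q_0$, its mean tends to $1-\Phi(c)$ and its second moment is at most $a/\log a$.

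Expand the $\tilde\ell_u$ in the orthonormal basis of products of standardized edge indicators. An edge has two endpoints, so a nonconstant basis function occurs in at most two of these expansions. Thus
$$\operatorname{Var}\Big(\frac1s\sum_{u\in S}\tilde\ell_u\Big)\le\frac2{s^2}\sum_{u\in S}\operatorname{Var}\tilde\ell_u\le\frac{2a}{s\log a}\to0.$$
The acceptance probability is the same under every $\mathbb Q_u$. Averaging over $u$ and using $\ell_u\ge\tilde\ell_u$ gives
$$\mathbb Q_u(\text{accept})\ge(1-\Phi(c))\,\mathbb Q_0(\text{accept})-o(1).\tag{20}$$

*Step 2: restoring the sizes.* Under $\mathbb Q_u$ the communities have sizes $n_1-1$ and $n_2+1$. Moving one vertex outside $S$ from the second community to the first gives the configuration of $\mathbb P_1(\cdot\mid s)$. We show that this move changes the acceptance probability by $o(1)$.

Let $m=\lceil n^{1/3}\rceil$. Choose a set $\mathcal T$, disjoint from $S$, that consists of the vertex to be moved and $m$ further vertices of each community. This is possible because $\limsup p<1$. In both models, replace the edges inside $\mathcal T$ by independent $\mathrm{Ber}(p)$ edges. The Kullback–Leibler cost is $O(m^2\mu^2/n)=o(1)$, so by Pinsker's inequality the cost in total variation is $o(1)$.

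The models now differ only in the $2m+1$ independent rows of $A$ that join $\mathcal T$ to its complement. Each row has law $f_1$ or $f_2$, according to its community. The numbers of rows of the two kinds are $(m,m+1)$ in one model and $(m+1,m)$ in the other. Since the test is label-free, we may put the rows in uniformly random order.

Let $\pi=\sum\min(f_1,f_2)$, and write $f_i=\pi f_0+(1-\pi)f_i^*$ with probability laws $f_0,f_1^*,f_2^*$. In both models, the shuffled rows are generated by the same rule from the numbers of draws from $f_1^*$ and $f_2^*$. These numbers are independent binomials with success probability $1-\pi$, and with $m$ or $m+1$ trials.

The total variation distance between $\mathrm{Bin}(m,1-\pi)$ and $\mathrm{Bin}(m+1,1-\pi)$ is $1-\pi$ times the largest atom of the former. It is therefore $O((m\pi)^{-1/2})$, and it remains to show that $m\pi\to\infty$.

We have $\Sigma:=\sum\sqrt{f_1f_2}=e^{-\mu^2/8+o(1)}$. Under the law $\sqrt{f_1f_2}/\Sigma$, with expectation $\tilde{\mathbb E}$, the entries of a row are i.i.d. Bernoulli with a parameter in $[q,p]$. The community sizes outside $\mathcal T$ differ by at most two. So $\log(f_1/f_2)$ has mean $o(1)$ and variance $O(\mu^2)$ under this law. By Jensen's inequality,
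$$\pi=\Sigma\,\tilde{\mathbb E}\,e^{-|\log(f_1/f_2)|/2}\ge e^{-\mu^2/8-O(\mu)-o(1)}\ge n^{-1/4-o(1)}.$$
Thus $m\pi\to\infty$. Together with (20), this proves (19) and the theorem. ∎
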